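\documentclass[12pt,reqno]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\baselineskip=15pt

\title{A sharp asymmetry threshold in Hadamard's inequality for nonnegative diagonally dominant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n\ge3$ and $\kappa\ge1$. We show that
\[\det J\le \prod_{i=1}^nJ_{ii}\]
holds for all $n\times n$ nonnegative diagonally dominant matrices with $J_{ij}\le\kappa J_{ji}$ if and only if $\kappa\le2+\sqrt3$. For every larger $\kappa$ it can fail by a factor exponential in $n$, and we find the exact rate. Lin's constant $2/e$ for symmetric diagonally balanced matrices is exceeded for every $\kappa>1$.
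\end{abstract}

{\small\noindent AMS subject classification 2020: 15A45, 15A15, 15B51.}

\section{Introduction}
\noindent
Throughout, $J$ is a real $n\times n$ matrix with positive diagonal entries. It is \emph{diagonally dominant} if $J_{ii}\ge\sum_{j\ne i}|J_{ij}|$ in every row, and \emph{diagonally balanced} if equality holds in every row. Nothing is assumed about the column sums. The word nonnegative is meant entrywise. Put
\[H(J)=\frac{\det J}{\prod_{i=1}^nJ_{ii}}.\]

A symmetric diagonally dominant $J$ is positive semidefinite, so Hadamard's inequality gives $H(J)\le1$. Answering a conjecture from \cite{HLW}, Lin \cite{Lin} showed that
\begin{equation}\label{lin}
H(J)\le2\left(1-\frac1{n-1}\right)^{n-1}
\end{equation}
when $J$ is nonnegative, symmetric and diagonally balanced. This bound is attained, and it increases to $2/e$ with $n$. Since the constant cannot be lowered, we ask how far the symmetry assumption can be relaxed.

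For $0\le\delta\le1$, call $J$ \emph{$\delta$-symmetric} if
\[|J_{ij}-J_{ji}|\le\delta\,|J_{ij}+J_{ji}|\quad\hbox{for all }i,j.\]
For nonnegative $J$ and $\delta<1$, this says that $J_{ij}\le\kappa J_{ji}$ with $\kappa=\frac{1+\delta}{1-\delta}$. The value $\delta=1/\sqrt3$ corresponds to $\kappa=2+\sqrt3$. Here is our main result.

\begin{theorem}\label{thm1}
Let $J$ be nonnegative, $\delta$-symmetric and diagonally dominant.
\begin{enumerate}
\item[\rm(i)] If $\delta\le1/\sqrt3$, then $H(J)\le1$. If in addition $J$ is diagonally balanced, then
\begin{equation}\label{below}H(J)\le(2/e)^{1-3\delta^2}.\end{equation}
\item[\rm(ii)] If $\delta\ge1/\sqrt3$, then
\begin{equation}\label{above}H(J)\le\left(\frac{1+3\delta^2}2\right)^{n/3}.\end{equation}
\end{enumerate}
For every $\delta$ and $n\ge3$, there is a nonnegative, $\delta$-symmetric, diagonally balanced $J$ with $H(J)=\left(\frac{1+3\delta^2}2\right)^{\lfloor n/3\rfloor}$. In particular, the bound \eqref{above} is attained if $3$ divides $n$ or if $\delta=1/\sqrt3$.
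\end{theorem}

Let $\Phi(\delta)$ be the supremum of $H(J)$ over nonnegative, $\delta$-symmetric, diagonally balanced matrices of all orders. By \cite{Lin}, $\Phi(0)=2/e$. By Theorem \ref{thm1}, $\Phi(\delta)$ is less than $1$ for $\delta<1/\sqrt3$, equal to $1$ at $\delta=1/\sqrt3$, and infinite for $\delta>1/\sqrt3$. Our second result gives the leading correction to $2/e$.

\begin{theorem}\label{thm2}
For $0\le\delta\le1/\sqrt3$,
\[\frac2e\,e^{\delta^2/2}\le\Phi(\delta)\le\frac2e\,e^{\delta^2/2+2\delta^4}.\]
\end{theorem}

Without symmetry, $H(J)\le1$ is known for $M$-matrices \cite{Ost,ES} and for weakly sign-symmetric matrices with positive principal minors \cite{Car}. These results do not cover our matrices; see Remark \ref{rem1}. Brent, Osborn and Smith \cite{BOS} bound the determinant of a perturbation of the identity in terms of its largest entry. Their extremal examples come from skew-Hadamard matrices, and the example for Theorem \ref{thm2} is of the same kind.

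The proof of \eqref{lin} in \cite{Lin} bounds the determinant by traces, using the fact that the eigenvalues are real. We also work with traces. In place of a real spectrum we use an ellipse theorem of Kolchinsky, Ohga and Ito \cite{KOI}, and we reach the exact threshold through an inequality for the trace of the fourth power.

\section{Auxiliary results and proofs}
\noindent
Let $D$ be the diagonal part of $J$, and set
\[B=D^{-1/2}JD^{-1/2}-I_n,\qquad p=\frac{1+\delta}2,\qquad q=\frac{1-\delta}2.\]
Then $H(J)=\det(I_n+B)$. The matrix $B$ has zero diagonal, and it is $\delta$-symmetric when $J$ is. It is similar to $D^{-1}J-I_n$, so it has the eigenvalue $1$ when $J$ is nonnegative and diagonally balanced.

For nonnegative balanced $J$, the first lemma is contained in \cite[Eq.~(8)]{KOI}, which settled a conjecture of Uhl and Seifert \cite{US}; see also \cite{XKDI}. We give a direct proof of the form needed here.

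\begin{lemma}\label{lem1}
Let $J$ be $\delta$-symmetric and diagonally dominant. Then the eigenvalues of $B$ can be written as
\[\lambda_k=x_k+\mathrm{i}\delta y_k,\qquad x_k,y_k\in\mathbb R,\quad x_k^2+y_k^2\le1\qquad(k=1,\ldots,n),\]
where we take $y_k=0$ if $\delta=0$.
\end{lemma}
\begin{proof}
For $\delta=0$ and $\delta=1$ this follows from Gershgorin's theorem, so let $0<\delta<1$. For $i\ne j$ put $M_{ij}=(p|J_{ij}|-q|J_{ji}|)/\delta$. By $\delta$-symmetry, $M_{ij}\ge0$ and
\[J_{ij}=\epsilon_{ij}(pM_{ij}+qM_{ji})\quad\hbox{with}\quad\epsilon_{ij}=\epsilon_{ji}=\pm1.\]
Fix a nonreal $c=e^{\mathrm{i}\phi}$, and let
\[N=|pc+q\bar c|^2=\cos^2\phi+\delta^2\sin^2\phi\in(0,1),\qquad s=\frac2{1-N}>2.\]
For $t>0$, the weighted AM--GM inequality gives $t^{1-N}\le N+(1-N)t$ and $t^{1+N}\le Nt^2+(1-N)t$. Hence
\begin{equation}\label{amgm}
\begin{split}
\left|pc\,t^{1/s}+q\bar c\,t^{1-1/s}\right|^2&=p^2t^{1-N}+q^2t^{1+N}+(N-p^2-q^2)t\\
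&\le N(p+qt)^2.
\end{split}
\end{equation}

If $\lambda$ is an eigenvalue of $B$, there is a vector $f\ne0$ with $\lambda J_{ii}f_i=\sum_{j\ne i}J_{ij}f_j$ for all $i$. Multiply by $c\bar f_i|f_i|^{s-2}$, sum over $i$, and take real parts. Applying \eqref{amgm} with $t=|f_j/f_i|^s$ to the terms with $f_if_j\ne0$, we get
\begin{align*}
\re(c\lambda)\sum_iJ_{ii}|f_i|^s
&=\sum_{i\ne j}\epsilon_{ij}M_{ij}\re\Big[\bar f_if_j\big(pc|f_i|^{s-2}+q\bar c|f_j|^{s-2}\big)\Big]\\
&\le\sqrt N\sum_{i\ne j}M_{ij}\big(p|f_i|^s+q|f_j|^s\big)\\
&=\sqrt N\sum_{i\ne j}|J_{ij}|\,|f_i|^s\le\sqrt N\sum_iJ_{ii}|f_i|^s.
\end{align*}
Thus $\re(e^{\mathrm{i}\phi}\lambda)\le(\cos^2\phi+\delta^2\sin^2\phi)^{1/2}$, and by continuity this holds for every $\phi$. The intersection of these half-planes is the required ellipse.
\end{proof}

\begin{lemma}\label{lem2}
In the setting of Lemma \ref{lem1},
\begin{equation}\label{tr2}\sum_kx_k=0,\qquad\sum_k(x_k^2-y_k^2)\ge0.\end{equation}
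If $J$ is nonnegative, then also
\begin{equation}\label{tr4}\sum_kx_k^2(1+x_k^2-7y_k^2)\ge0.\end{equation}
\end{lemma}
\begin{proof}
The first relation is $\tr B=0$. The others are clear for $\delta=0$, so let $u=\delta^2>0$. Put $S=(B+B^T)/2$. By Schur triangularization, the $x_k$ are the diagonal entries of a Hermitian matrix unitarily similar to $S$. Jensen's inequality therefore gives $\tr S^2\ge\sum x_k^2$ and $\tr S^4\ge\sum x_k^4$. Since $B$ is $\delta$-symmetric,
\begin{equation}\label{edge}B_{ij}B_{ji}=S_{ij}^2-\tfrac14(B_{ij}-B_{ji})^2\ge(1-u)S_{ij}^2.\end{equation}
Summing over $i,j$ yields
\[\sum_k(x_k^2-uy_k^2)=\tr B^2\ge(1-u)\tr S^2\ge(1-u)\sum_kx_k^2,\]
which proves \eqref{tr2}.

Now let $B$ be nonnegative. In $\tr B^4=\sum B_{ij}B_{jk}B_{kl}B_{li}$, average each term with the term for the reversed walk. By AM--GM and \eqref{edge}, the average is at least $(1-u)^2S_{ij}S_{jk}S_{kl}S_{li}$. So
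\[\sum_k(x_k^4-6ux_k^2y_k^2+u^2y_k^4)=\tr B^4\ge(1-u)^2\sum_kx_k^4.\]
Move the right side to the left, divide by $u$, and add $u\sum(x_k^2-y_k^2)\ge0$. The result is
\[\sum_k\Big(2x_k^4-6x_k^2y_k^2+u(x_k^2-y_k^2)(1-x_k^2-y_k^2)\Big)\ge0.\]
As $u(x_k^2-y_k^2)\le x_k^2$ and $1-x_k^2-y_k^2\ge0$, this implies \eqref{tr4}.
\end{proof}

The main step is to bound $\log|1+\lambda_k|^2$ by a constant plus a combination of the summands in Lemma \ref{lem2}. Below, $Y$ stands for $y_k^2$. Let
\[\Omega=\{(x,Y):-1<x\le1,\ 0\le Y\le1-x^2\},\]
\[Q(x,Y)=2x-a(x^2-Y)-bx^2(1+x^2-7Y),\]
where $a$ and $b$ are determined by
\begin{equation}\label{ab}a+2b=2-2\log2,\qquad a-b=\tfrac13.\end{equation}
Numerically, $0.4267<a<0.4268$ and $0.0934<b<0.0935$. We shall use the identity
\begin{equation}\label{int}z-\log(1+z)=z^2\int_0^1\frac{v\,dv}{1+zv}\qquad(z>-1).\end{equation}
The integral decreases in $z$, so $2x-2\log(1+x)\ge(a+2b)x^2$ on $[0,1]$. It follows that
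\begin{equation}\label{right}\log\big((1+x)^2+V\big)\le2x-(a+2b)x^2+V\qquad(0\le x\le1,\ V\ge0).\end{equation}

\begin{lemma}\label{lem3}
Let $\frac13\le u\le1$, $w=\frac{1+3u}2$ and $\eta=\frac19\left(2-\frac2w-\log w\right)$. Then $0\le\eta<0.0341$, and the function
\[F_u(x,Y)=Q(x,Y)+\tfrac23(1-x)\log w+2\eta(x^2-Y-x)-\log\big((1+x)^2+uY\big)\]
is nonnegative on $\Omega$.
\end{lemma}
\begin{proof}
We have $1\le w\le2$ and $\frac{d\eta}{dw}=\frac{2-w}{9w^2}\ge0$. Hence $0\le\eta\le\frac{1-\log2}9<0.0341$.

\medskip\noindent\emph{Step 1: the range $x\le-\frac5{12}$.} Since $u\ge\frac13$ and $Y\le1-x^2$,
\[\frac{\partial F_u}{\partial Y}=a-2\eta+7bx^2-\frac u{(1+x)^2+uY}\le a+7bx^2-\frac1{2(1+x)(2+x)}.\]
The function $2(1+x)(2+x)(a+7bx^2)$ increases on $(-1,-\frac5{12}]$, because its logarithmic derivative there is at least $\frac{12}7-\sqrt{7b/a}>0$. Its value at $-\frac5{12}$ is $\frac{133}{72}\left(a+\frac{175}{144}b\right)<0.999$. So $F_u$ decreases in $Y$, and it is enough to consider
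\begin{align*}
g(x):=F_u(x,1-x^2)={}&2x-(a-2\eta)(2x^2-1)-b(8x^4-6x^2)-2\eta x\\
&+\tfrac23(1-x)\log w-\log(1+x)-\log\big(1+u+(1-u)x\big).
\end{align*}
By \eqref{ab} and the definition of $\eta$,
\begin{align*}
g(-\tfrac12)&=\tfrac12(a+2b)-1+\log2=0,\\
g'(-\tfrac12)&=2(a-b)-6\eta-\tfrac23\log w-\frac{4-2w}{3w}=0.
\end{align*}
Moreover,
\[g''(x)\ge\frac1{(1+x)^2}-(4a-12b)-96bx^2\ge\frac1{(1+x)^2}-1-9x^2>0,\]
since $(1+x)^2+9x^2(1+x)^2\le\frac{49}{144}+\frac9{16}<1$ in this range. Hence $g\ge0$ on $(-1,-\frac5{12}]$.

\medskip\noindent\emph{Step 2: comparison with $u=\frac13$.} From now on $x\ge-\frac5{12}$. Put
\[r(x)=\frac{(1+2x)^2}{(1+x)(2+x)},\qquad E=F_u(x,Y)-F_{1/3}(x,Y)+\eta\,r(x)Y.\]
We claim that $E\ge0$. Since $3+2x-2x^2>0$, we have $r(x)<2$, and so
\[E=\tfrac23(1-x)\log w+2\eta(x^2-x)-\eta\big(2-r(x)\big)Y-\log\frac{(1+x)^2+uY}{(1+x)^2+Y/3}\]
is nonincreasing in $Y$. We may therefore take $Y=1-x^2$. With $l=1-x\ge0$ and $m=1+2x>0$, we then have
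\[E=\frac{2l}3\log w-\frac{3\eta\,lm}{m+l}-\log\frac{m+wl}{m+l}.\]
This vanishes at $w=1$. Using $m+2l=3$, we find
\[\frac{\partial E}{\partial w}=\frac{(2-w)lm}{3w}\left(\frac1{m+wl}-\frac1{w(m+l)}\right)\ge0\qquad(1\le w\le2),\]
which proves the claim. It can be rewritten as
\begin{equation}\label{red}
F_u(x,Y)\ge2x-(a+b)x^2-bx^4+C(x)\frac Y3-\log\left((1+x)^2+\frac Y3\right),
\end{equation}
where $C(x)=3a+21bx^2-3\eta\,r(x)$.

\medskip\noindent\emph{Step 3: the range $0\le x\le1$.} Here $C(x)\ge3a-6\eta>1$. By \eqref{red} and \eqref{right}, $F_u(x,Y)\ge b(x^2-x^4)\ge0$.

\medskip\noindent\emph{Step 4: the range $x=-t$, $0<t\le\frac5{12}$.} As $(1-t)(2-t)\ge\frac{133}{144}$ and $3\eta\cdot\frac{144}{133}<\frac19$,
\begin{align*}
C(-t)&\ge1.28+1.96t^2-\tfrac19(1-2t)^2\\
&\ge1.168+0.444t+1.512t^2=1+\gamma t+0.168(1-3t)^2,
\end{align*}
where $\gamma=1.452$. Recall that
\begin{equation}\label{tan}\log z\le Lz-1-\log L\qquad(z,L>0).\end{equation}
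Using this in \eqref{red} with $L=1+\gamma t\le C(-t)$ gives
\[F_u(-t,Y)\ge h(t):=1-2t-(a+b)t^2-bt^4-(1+\gamma t)(1-t)^2+\log(1+\gamma t).\]
By \eqref{int},
\[\frac{h(t)}{t^2}=2\gamma-1-a-b-\gamma t-bt^2-\gamma^2\int_0^1\frac{v\,dv}{1+\gamma tv},\]
which is a concave function of $t$. Its limit at $t=0$ is $2\gamma-1-a-b-\gamma^2/2>0.3$. At the other endpoint $1+\gamma t=1.605$, and
\[h(\tfrac5{12})>0.0735-1.605\cdot\tfrac{49}{144}+\log1.605>0.0735-0.5462+0.4731>0.\]
So $h>0$ on $(0,\frac5{12}]$, and the proof is complete.
\end{proof}

For small $\delta$ a simpler bound is more accurate.

\begin{lemma}\label{lem4}
For $u\ge0$ and $(x,Y)\in\Omega$,
\[\log\big((1+x)^2+uY\big)\le2x-\tfrac12x^2+(u+4u^2)Y.\]
\end{lemma}
\begin{proof}
For $x\ge0$ this follows from \eqref{right}, as $a+2b>\frac12$. Let $x=-t$ with $0<t<1$. By \eqref{tan} and the inequality $4u^2-(L-1)u\ge-(L-1)^2/16$, the right side minus the left side is at least
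\[G_L(t)=1-2t-\tfrac12t^2-L(1-t)^2+\log L-\tfrac1{16}(L-1)^2(1-t^2)\]
for any $L>0$. If $t\le\frac12$, take $L=\frac{1+t}{1-t}$. Then $L\le1+4t$ and $\log L\ge2t+\frac23t^3$, so
\[G_L(t)\ge t^2\left(\tfrac12+\tfrac23t-\tfrac14L\right)\ge t^2\left(\tfrac14-\tfrac13t\right)>0.\]
For larger $t$ we use the concave functions
\[G_3(t)=\log3-\tfrac94+4t-\tfrac{13}4t^2,\qquad G_5(t)=\log5-5+8t-\tfrac92t^2.\]
At the ends of $[\frac12,\frac34]$, $G_3$ equals $\log3-\frac{17}{16}$ and $\log3-\frac{69}{64}$. At the ends of $[\frac34,1]$, $G_5$ equals $\log5-\frac{49}{32}$ and $\log5-\frac32$. All four numbers are positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $u=\delta^2$. We may assume $\det J\ne0$. Then $(x_k,y_k^2)\in\Omega$ for all $k$ by Lemma \ref{lem1}, and
\begin{equation}\label{logdet}2\log|H(J)|=\sum_k\log\big((1+x_k)^2+uy_k^2\big).\end{equation}

Let $u\ge\frac13$. By Lemma \ref{lem3} and $\sum x_k=0$, the sum in \eqref{logdet} is at most
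\[\frac{2n}3\log w-(a-2\eta)\sum_k(x_k^2-y_k^2)-b\sum_kx_k^2(1+x_k^2-7y_k^2).\]
Since $a>2\eta$ and $b>0$, Lemma \ref{lem2} gives \eqref{above}.

Let $u\le\frac13$. We apply $F_{1/3}\ge0$ at the point $(x_k,3uy_k^2)\in\Omega$. As $Q$ is affine in $Y$,
\[\log\big((1+x_k)^2+uy_k^2\big)\le Q(x_k,3uy_k^2)=3u\,Q(x_k,y_k^2)+(1-3u)\,Q(x_k,0).\]
Lemma \ref{lem2} shows that $\sum Q(x_k,y_k^2)\le0$. Hence
\[2\log|H(J)|\le-(1-3u)\sum_k\big((a+b)x_k^2+bx_k^4\big)\le0.\]
If $J$ is balanced, then some $x_k$ equals $1$. The last sum is then at least $a+2b=2-2\log2$, which gives \eqref{below}.

It remains to construct the examples. The matrix
\[T=\begin{pmatrix}1&p&q\\q&1&p\\p&q&1\end{pmatrix}\]
is nonnegative, $\delta$-symmetric and balanced, and $\det T=2-6pq=\frac{1+3\delta^2}2$. It can be enlarged to any order $m\ge3$. Split the $m$ indices into three nonempty classes, of sizes $m_1,m_2,m_3$. For $i$ in class $\alpha$, put $T'_{ii}=1/m_\alpha$, and put $T'_{ij}=T_{\alpha\beta}/(m_\alpha m_\beta)$ for $j$ in a class $\beta\ne\alpha$. Let all other entries be zero. Then $T'$ is $\delta$-symmetric and balanced. If $D'$ is its diagonal part, then $D'^{-1}T'-I_m$ maps into the space of vectors constant on each class, and acts on that space as $T-I_3$. So $H(T')=\det T$. A direct sum of $\lfloor n/3\rfloor$ such blocks, with orders adding up to $n$, has the stated value of $H$.
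\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $u=\delta^2$. For $\frac14\le u\le\frac13$ the upper bound follows from \eqref{below}, because $3u(1-\log2)<u\le\frac u2+2u^2$.

Let $u\le\frac14$, and let $J$ be nonsingular, nonnegative, $\delta$-symmetric and balanced. Number the eigenvalues so that $\lambda_1=1$, and put $\sigma=\sum_{k\ge2}x_k^2$. By \eqref{tr2}, $\sum_{k\ge2}x_k=-1$ and $\sum_{k\ge2}y_k^2\le1+\sigma$. Apply Lemma \ref{lem4} to the terms $k\ge2$ of \eqref{logdet}. As $u+4u^2\le\frac12$, we obtain
\begin{align*}
2\log|H(J)|&\le2\log2-2-\tfrac12\sigma+(u+4u^2)(1+\sigma)\\
&\le2\log2-2+u+4u^2,
\end{align*}
which is the upper bound.

For the lower bound, let $n\equiv3\pmod4$ be prime. Let $K$ be Paley's matrix, whose $(i,j)$ entry is the Legendre symbol of $j-i$ modulo $n$. With $\mathbf1$ the all-ones vector, $K^T=-K$, $K\mathbf1=0$ and $KK^T=nI_n-\mathbf1\mathbf1^T$. The matrix
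\[J=(n-2)I_n+\mathbf1\mathbf1^T+\delta K\]
is nonnegative, $\delta$-symmetric and balanced, with diagonal entries $n-1$. Its eigenvalues are $2(n-1)$ and $\frac{n-1}2$ pairs $n-2\pm\mathrm{i}\delta\sqrt n$. Therefore
\[H(J)=2\left(\frac{(n-2)^2+n\delta^2}{(n-1)^2}\right)^{(n-1)/2}\longrightarrow\frac2e\,e^{\delta^2/2}\]
as $n\to\infty$ through such primes.
\end{proof}

\begin{remark}\label{rem1}
In $T$, the minor with rows $1,2$ and columns $1,3$ is $p-q^2$, and the minor with rows $1,3$ and columns $1,2$ is $q-p^2$. At $\delta=1/\sqrt3$ they have opposite signs, so the extremal matrix $T$ is not weakly sign-symmetric in the sense of \cite{Car}.

Note also that $T-I_3$ is doubly stochastic, and that the examples can be made entrywise positive by adding a small multiple of $(n-2)I_n+\mathbf1\mathbf1^T$. So neither the threshold nor the exponential rate improves if the matrix is required to be positive and balanced in both rows and columns.
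\end{remark}

\begin{remark}
Lemma \ref{lem1} and \eqref{tr2} allow off-diagonal entries of either sign. For $u=\delta^2\le\frac14$ and nonsingular $J$, they combine with Lemma \ref{lem4} to give
\[2\log|H(J)|\le-\tfrac12\sum_k(x_k^2-y_k^2)\le0.\]
Thus $H(J)\le1$ for every real $\frac12$-symmetric diagonally dominant $J$ with positive diagonal. For entries of arbitrary sign, the threshold for $\delta$ therefore lies between $1/2$ and $1/\sqrt3$. We do not know its exact value, nor the exact value of $\Phi(\delta)$ for $0<\delta<1/\sqrt3$.
\end{remark}

\end{document}
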